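\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\def\RR{\mathbb R}\def\CC{\mathbb C}\def\ZZ{\mathbb Z}\def\TT{\mathbb T}
\def\XX{\mathbb X}\def\BB{\mathbb B}\def\Sph{\mathbb S^{q-1}}
\def\s{\mathbf s}\def\PP{\mathcal P}\def\NN{\mathcal N}\def\MM{\mathcal M}

\title{The degree required for interpolation of\\ high order derivative data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chandrasekaran, Gorman, and Mhaskar showed that the values of suitable differential operators at $\eta$-separated points can be interpolated by diffusion polynomials of degree $\kappa/\eta$, with near best approximation in a Sobolev norm. We determine the worst case growth of $\kappa$ with the order $m$ of the operators, in every dimension $q\ge2$. On the torus, we construct a single operator of order $m$ that forces $\kappa\ge cm^{1-1/q}$ on every uniform grid, and $R\le m$ operators of consecutive orders that force $\kappa\ge c(Rm^{q-1})^{1/q}$. We prove upper bounds on every closed Riemannian manifold, for small $\eta$ and for operators with bounded coefficients and uniformly independent principal symbols. The factor $c'(wm^{q-1})^{1/q}$ suffices for function values together with any number of operators of orders in $(m-w,m]$, so the examples are optimal for consecutive orders. The factor $c'(R^2m^{q-1})^{1/q}$ suffices for $R$ operators of arbitrary orders at most $m$ with continuous principal symbols. The constants $c,c'$ depend only on $q$.
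\end{abstract}

\section{Introduction}

Interpolation with as many coefficients as conditions has two classical defects. The interpolants may diverge, and when some derivatives are prescribed and others are skipped, they may not exist \cite{LJR,RL}. Both defects can be removed by raising the degree. For function values at points with minimal separation $\eta$, degree $\kappa/\eta$ allows interpolation together with near best approximation \cite{MNSW,CJM}. Chandrasekaran, Gorman, and Mhaskar \cite[Theorem~2.2]{CGM} extended this to the values of operators $L_1,\dots,L_R$ on a manifold, with a view to collocation methods for differential equations.

Their factor $\kappa$ depends on the operators in an unspecified way. In dimension $q$, on well distributed nodes, the number of unknowns per node is of order $\kappa^q$, so $\kappa$ decides the size of the linear system. Counting conditions gives only $\kappa\ge cR^{1/q}$, which does not involve the orders of the operators. On the other hand, one may complete the data to Hermite data, by prescribing all derivatives up to the highest order $m$. The same count shows that this costs $\kappa\ge cm$.

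The purpose of this paper is to show that for $q\ge2$ neither of these gives the true dependence on the order, which is $m^{1-1/q}$. One operator can force this growth, even on a uniform grid and with no requirement on the norm of the interpolant. Conversely, for small $\eta$, this growth suffices at arbitrary $\eta$-separated nodes for the function values and \emph{all} the derivatives of order $m$ at once. Thus one condition per node can be as expensive as about $m^{q-1}$ conditions per node, while the skipped orders $1,\dots,m-1$ need not be paid for.

Solvability of an interpolation problem is dual to an inequality for exponential sums. For function values this is the inequality of Ingham \cite{Ingham} and Kahane \cite{Kahane}; its dependence on the dimension is studied in \cite{KMPO}. Necessary density conditions on manifolds are given in \cite{OP}. In one variable there are sharp results on sampling with consecutive derivatives \cite{GRS}, on confluent Vandermonde matrices \cite{BD}, and on lacunary interpolation at equidistant nodes \cite{CSV}. Our lower bound is an elementary aliasing argument. Its exponent is that of the theorem of B\'ar\'any, Harcos, Pach, and Tardos \cite{BHPT}, that the least number of hyperplanes through the origin covering the integer points in a ball of radius $B$ about the origin has order $B^{q/(q-1)}$.

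Most of our work goes into showing that scattered nodes cannot force a larger exponent. We prove two inequalities of Ingham type whose coefficients are polynomials of degree $m$, under a separation much smaller than $m$. We are not aware of earlier multivariate inequalities of this kind. At such a separation the kernels attached to different nodes overlap heavily, and the usual diagonal dominance argument does not apply.

We state the results in Section~\ref{main} and the assumptions in Section~\ref{ass}. Section~\ref{prep} collects some tools. The two inequalities are proved in Sections~\ref{cons} and~\ref{arb}, and the main results are deduced in Section~\ref{proofs}.

\section{Main results}\label{main}

Let $\XX$ be a closed Riemannian manifold of dimension $q\ge2$, with geodesic distance $\rho$. Let $\Delta\ge0$ be its Laplace--Beltrami operator, and let $\{\phi_j\}$ be a real orthonormal basis with $\Delta\phi_j=\lambda_j^2\phi_j$, $\lambda_j\ge0$. The diffusion polynomials of degree $<N$, and the norm of the Sobolev space $W_{p,\beta}$, are given by
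\[
\Pi_N=\operatorname{span}_\CC\{\phi_j:\lambda_j<N\},\qquad \|f\|_{W_{p,\beta}}=\|(I+\Delta)^{\beta/2}f\|_p .
\]
A set is \emph{$\eta$-separated} if its distinct points are at distance at least $\eta$.

\begin{example}
On $\TT^q=\RR^q/(2\pi\ZZ^q)$, the space $\Pi_N$ is spanned by $e^{i\mathbf k\cdot x}$ with $\mathbf k\in\ZZ^q$ and Euclidean norm $|\mathbf k|<N$. For $n\ge2$, the uniform grid $Y_n=((2\pi/n)\ZZ^q)/(2\pi\ZZ^q)$ has minimal separation $\eta_n=2\pi/n$.
\end{example}

\noindent\textbf{Constant convention.} \emph{The positive constants $c,c_0,c_1,\dots$ depend only on $q$ and on any displayed arguments. Constants $C$ may also depend on the manifold, the operators and their orders, $p$, and $\beta$, but not on the nodes, their separation, or $f$. Both kinds may change from one use to the next. The constants $c_*$ and $c^*$ are fixed and depend only on $q$.}\medskip

Our first theorem limits any improvement of \cite[Theorem~2.2]{CGM}.

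\begin{theorem}\label{lower}
Let $1\le R\le m$. There exist homogeneous differential operators $L_1,\dots,L_R$ with real constant coefficients, of orders $m-R+1,\dots,m$, and a function $f\in C^\infty(\TT^q)$, with the following property. If $n\ge2$ and
\[
N\le c_*(Rm^{q-1})^{1/q}\,\eta_n^{-1},
\]
then no $P\in\Pi_N$ satisfies $L_kP(y)=L_kf(y)$ for all $y\in Y_n$ and $k=1,\dots,R$.
\end{theorem}

For $R=1$ and even integers $\beta$, this operator meets the hypotheses in \cite[Section~3.2]{CGM}. The dual functions required there are translates and dilates of one bump function.

\begin{example}
When $q=2$ and $R=1$ one can be explicit. For $B>1$, let
\[
L=\prod(k_2\partial_1-k_1\partial_2),
\]
with one factor for each pair $\pm(k_1,k_2)$ of primitive integer vectors of length $<B$. Its order is $m=(3/\pi+o(1))B^2$. Its symbol vanishes at every integer point of length $<B$, so $\sum_{y\in Y_n}LP(y)=0$ for all $P\in\Pi_{Bn}$. This identity fails for some smooth functions. Hence about $\pi^2m/3$ coefficients per condition do not suffice. By \cite{BHPT}, a product of directional derivatives gives the growth $m^{1-1/q}$ in every dimension.
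\end{example}

Our main theorem shows that the exponent of $m$ cannot be increased.

\begin{theorem}\label{upper}
Let $L_1,\dots,L_R$ satisfy Assumptions 1 and 2 of Section~\ref{ass}. Let $E$ be the set of their orders, and $m=\max E\ge1$. Suppose that one of the following holds.
\begin{enumerate}
\item[\rm(a)] $E\subseteq[0,\ell]\cup(m-w,m]$ for integers $0\le\ell\le m$ and $1\le w\le m+1$, and
\[
\kappa=c^*\bigl(\ell+(wm^{q-1})^{1/q}\bigr).
\]
\item[\rm(b)] Assumption 3 holds, and
\[
\kappa=c^*\bigl(R\,|E|\,m^{q-1}\bigr)^{1/q}.
\]
\end{enumerate}
Then there is $\eta_0>0$, depending on $\XX$ and the operators, with the following property. Let $0<\eta\le\eta_0$, let $Y\subset\XX$ be $\eta$-separated, and let $N\ge\kappa/\eta$. Then the values $L_kP(y)$, $y\in Y$, $1\le k\le R$, of $P\in\Pi_N$ can be prescribed arbitrarily. Moreover, if $1\le p\le\infty$, $\beta>m+q/p$, and $f\in W_{p,\beta}$, there is $P\in\Pi_N$ such that
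\begin{equation}\label{interp}
L_kP(y)=L_kf(y),\qquad y\in Y,\ 1\le k\le R,
\end{equation}
and
\begin{equation}\label{nearbest}
\|f-P\|_{W_{p,\beta}}\le C\inf_{T\in\Pi_N}\|f-T\|_{W_{p,\beta}}.
\end{equation}
In particular, a solution of \eqref{interp} in $\Pi_N$ with minimum Sobolev norm has norm at most $C\|f\|_{W_{p,\beta}}$.
\end{theorem}

Part (a), with $\ell=0$ and $w=R$, matches Theorem~\ref{lower} in both $R$ and $m$. It is also sharp on every manifold. Indeed, there are at least $c(\ell^q+wm^{q-1})$ partial derivatives with the orders allowed in (a). If all are prescribed on a maximal $\eta$-separated set, Weyl's law gives $N\eta\ge c(\ell+(wm^{q-1})^{1/q})$ for small $\eta$.

Since $|E|\le R$, part (b) and Theorem~\ref{lower} show that the worst case growth is $m^{1-1/q}$ for every fixed $R$. On uniform grids we obtain the sharp dependence on $R$ for arbitrary orders as well.

\begin{theorem}\label{grid}
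Let $m\ge1$, $\emptyset\ne E\subseteq\{0,\dots,m\}$, $n\ge2$, and
$N\ge c^*(|E|m^{q-1})^{1/q}\eta_n^{-1}$. Then, on $\TT^q$, the values $\partial^\alpha P(y)$, $|\alpha|\in E$, $y\in Y_n$, of $P\in\Pi_N$ can be prescribed arbitrarily.
\end{theorem}

\section{Assumptions}\label{ass}

\subsection{The space}
The manifold $\XX$ is smooth, compact, connected, and without boundary. Integrals over $\XX$ use the Riemannian measure, without normalization. At each $y\in\XX$ we choose an orthonormal frame, and so regard $\exp_y$ as a map on $\RR^q$. The frames need not vary continuously.

\subsection{The operators}
For an algebraic polynomial $s$ in $q$ variables, with scalar or vector coefficients, $\|s\|$ denotes the Euclidean norm of all its coefficients. We consider operators
\[
L_kf(y)=s_{k,y}(-i\partial)(f\circ\exp_y)(0),
\]
where $s_{k,y}$ is a polynomial of degree $m_k$, the order of $L_k$. Its homogeneous part of degree $m_k$ is the principal symbol $s^0_{k,y}$.
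\begin{enumerate}
\item $\|s_{k,y}\|\le C$ for all $k$ and $y$.
\item $\sum_k|a_k|^2\le C\|\sum_ka_ks^0_{k,y}\|^2$ for all $a\in\CC^R$ and $y\in\XX$.
\item (Only for Theorem~\ref{upper}(b).) The principal symbols are continuous functions on the cotangent bundle.
\end{enumerate}
All three hold for differential operators with continuous coefficients whose principal symbols are linearly independent at each point. The first two hold on every $\XX$ for any list of distinct partial derivatives in normal coordinates.

\section{Preparatory results}\label{prep}

\subsection{Polynomials and exponential sums}
Let $\BB$ be the closed unit ball of $\RR^q$. Let $\PP_E$ be the space of polynomials all of whose monomials have total degree in $E$. Throughout, $m\ge1$. For a finite set $X\subset\RR^q$ and polynomials $s_x$, we write
\begin{equation}\label{Fdef}
F(\xi)=\sum_{x\in X}s_x(\xi)e^{ix\cdot\xi}.
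\end{equation}

\begin{lemma}\label{count}
If $X$ is $\sigma$-separated, $x\in X$, and $f\ge0$ is nonincreasing on $(0,\infty)$, then
\[
\sum_{y\in X\setminus\{x\}}f(|y-x|)\le c\sigma^{-q}\int_0^\infty f(t)t^{q-1}\,dt .
\]
\end{lemma}
\begin{proof}
No $y\ne x$ has $|y-x|<\sigma$. Comparing volumes, we see that for every $t>0$ at most $(3t/\sigma)^q$ points $y\ne x$ have $|y-x|\le t$. Now integrate over the level sets of $f$.
\end{proof}

\begin{lemma}\label{remez}
Let $s$ and the $s_x$ have degree at most $m$.

{\rm(a)} If $\Omega\subseteq\BB$ has measure $|\Omega|\ge\epsilon$, then $\|s\|\le c(\epsilon)^m\|s\|_{L^2(\Omega)}$.

{\rm(b)} If $X$ is $1$-separated, then $\int_\BB|F|^2\le c^m\sum_x\|s_x\|^2$.
\end{lemma}
\begin{proof}
The Remez inequality of Brudnyi and Ganzburg \cite{BG} states that $\sup_\BB|s|\le(4q|\BB|/|\Omega'|)^m\sup_{\Omega'}|s|$ for measurable $\Omega'\subseteq\BB$. It passes from real to complex $s$ by considering $\operatorname{Re}(e^{it}s)$. Let $\Omega'$ be the part of $\Omega$ where $|s|^2\le2\|s\|^2_{L^2(\Omega)}/|\Omega|$, so that $|\Omega'|\ge|\Omega|/2$. Expansion in Chebyshev polynomials on a cube inscribed in $\BB$ gives $\|s\|\le c^m\sup_\BB|s|$. This proves (a).

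For (b), majorize the indicator function of $\BB$ by a fixed $\chi\in C_c^\infty(\RR^q)$. Integration by parts gives
\[
\Bigl|\int\chi s_x\overline{s_y}e^{i(x-y)\cdot\xi}d\xi\Bigr|\le c^m(1+|x-y|)^{-q-1}\|s_x\|\|s_y\|,
\]
and we sum using Lemma~\ref{count} and Schur's test.
\end{proof}

For functions of $(r,\theta)\in[1/2,1]\times\Sph$, put
\[
\langle f,g\rangle=\int_{\Sph}\int_{1/2}^1f\bar g\,dr\,d\theta,\qquad e_z=e^{ir\theta\cdot z},\qquad \psi(r)=(r-\tfrac12)(1-r).
\]

\begin{lemma}\label{decay}
Let $k\ge1$, and let $a(r,\theta)$ be a polynomial on $\CC\times\CC^q$ divisible by $\psi(r)^{k+1}$. If $|a|\le M$ for $|r|\le2$, $|\theta|\le2$, then
\[
|\langle a,e_z\rangle|\le cM(ck/|z|)^k,\qquad z\in\RR^q\setminus\{0\}.
\]
\end{lemma}
\begin{proof}
The inner product is the Fourier transform of the function equal to $b(\xi)=|\xi|^{1-q}a(|\xi|,\xi/|\xi|)$ on the shell $1/2\le|\xi|\le1$ and to $0$ elsewhere. This function belongs to $C^k(\RR^q)$. Writing $|\xi|=(\xi\cdot\xi)^{1/2}$, we extend $b$ holomorphically to a fixed complex neighborhood of the shell, on which $|b|\le cM$. By Cauchy's estimate, its $k$-th derivative in the direction $z/|z|$ is at most $cMc^kk!$ on the shell. Integrate by parts $k$ times.
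\end{proof}

\subsection{Vector valued polynomials}
The constants in the next two lemmas do not depend on the dimension of the range, which is a finite dimensional Hilbert space.

\begin{lemma}\label{doubling}
Let $\s$ be a vector valued polynomial of degree at most $m$, and let $\epsilon>0$. For $\xi\in[-1,1]^q$ outside a set of measure at most $\epsilon$,
\[
\|\s(\xi+\cdot/m)\|\le c(\epsilon)|\s(\xi)|.
\]
\end{lemma}
\begin{proof}
First let $\s\ne0$ depend on one variable. Write $|\s(t)|^2=|Q(t)|^2$ for real $t$, where the scalar polynomial $Q$ has at most $m$ zeros $z_j$, all in the closed lower half plane. The maximum principle, applied to $\s(z)/Q(z)$ and $\overline{\s(\bar z)}/Q(z)$, gives $|\s(z)|,|\s(\bar z)|\le|Q(z)|$ for $\operatorname{Im}z\ge0$. Since $|1+u|\le\exp(\operatorname{Re}u+|u|^2/2)$,
\[
\max_{|\zeta|\le1}|\s(t+\zeta/m)|\le|\s(t)|\exp\Bigl(\frac1m\Bigl|\frac{Q'(t)}{Q(t)}\Bigr|+\frac1{2m^2}\sum_j\frac1{|t-z_j|^2}\Bigr).
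\]
The real $t$ with $|Q'(t)/Q(t)|>\lambda$ form a set of measure at most $cm/\lambda$, for every $\lambda>0$; see \cite[Section~5.6]{BE} or \cite{Nazarov}. Outside the intervals $|t-\operatorname{Re}z_j|\le\epsilon/m$, the last sum has integral at most $2m^2/\epsilon$. So the exponent is at most $\epsilon^{-1}+\epsilon^{-2}$ outside a set of measure $c\epsilon$. Parseval's identity gives the assertion in one variable, after rescaling $\epsilon$.

In general, let $\s_0=\s$, and let $\s_j(\xi)$ be the vector of all coefficients of $\zeta\mapsto\s_{j-1}(\xi+\zeta\mathbf e_j/m)$, where $\mathbf e_j$ is the $j$-th coordinate vector. Each $\s_j$ is a vector valued polynomial of degree at most $m$. By the univariate case and Fubini's theorem, $|\s_j(\xi)|\le c(\epsilon)|\s_{j-1}(\xi)|$ outside a subset of the cube of measure $\epsilon/q$. Finally, $|\s_q(\xi)|=\|\s(\xi+\cdot/m)\|$.
\end{proof}

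\begin{lemma}\label{length}
Let $S(r)=\sum_{d\in E}r^dS_d$ be vector valued and nonzero for all $r>0$. Then the curve $S(r)/\|S(r)\|$, $r>0$, has length at most $\pi|E|$.
\end{lemma}
\begin{proof}
Regard the range as a real Euclidean space. By Crofton's formula (see \cite{EK}), the length is $\pi$ times the average, over unit vectors $e$, of the number of positive zeros of $S(r)\cdot e$. For almost every $e$, this number is less than $|E|$ by Descartes' rule of signs.
\end{proof}

\subsection{Localized kernels}
For $H\in C_c^\infty(\RR)$ and $0<h\le1$, the operator $H(h^2\Delta)$ has the kernel
\[
\Phi_h(H;x,y)=\sum_jH(h^2\lambda_j^2)\phi_j(x)\phi_j(y).
\]
It is a semiclassical pseudodifferential operator of order $-\infty$ with principal symbol $H(|\xi|^2)$ \cite[Theorem~14.9]{Zworski}. We use two standard consequences. First, for all integers $a,b,J\ge0$,
\begin{equation}\label{K1}
|\nabla_x^a\nabla_y^b\Phi_h(H;x,y)|\le C(H,a,b,J)\,h^{-q-a-b}(1+\rho(x,y)/h)^{-J}.
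\end{equation}
By the uniform boundedness principle, the constant is uniform for $H$ in a bounded subset of $C_c^\infty(\RR)$. Second, as $h\to0$,
\begin{equation}\label{K2}
h^q\Phi_h(H;\exp_z(hu),\exp_z(hv))\to(2\pi)^{-q}\int_{\RR^q}H(|\xi|^2)e^{i(u-v)\cdot\xi}d\xi,
\end{equation}
with all derivatives in $u,v$, uniformly for $z\in\XX$ and bounded $u,v$. We combine \eqref{K1} with Schur's test and the bounds
\begin{equation}\label{sums}
\sum_{y\in Y}(1+\rho(x,y)/h)^{-q-1}\le C,\qquad\int_\XX(1+\rho(x,y)/h)^{-q-1}dy\le Ch^q,
\end{equation}
valid for $h$-separated $Y$. From now on $H\ge0$ is fixed, equal to $1$ on $[-1,1]$, and supported in $[-2,2]$.

\begin{lemma}\label{sob}
Let $1\le p\le\infty$, $\beta>m+q/p$, $0<h\le1$, and let $Y$ be $h$-separated. For $Q\in\Pi_{2/h}$, $f\in W_{p,\beta}$, and $0\le a\le m$,
\begin{align}
\|Q\|_{W_{p,\beta}}&\le Ch^{-\beta}\|Q\|_p,\label{bern}\\
\|\nabla^a(f-H(h^2\Delta)f)\|_{\ell^p(Y)}&\le Ch^{\beta-a-q/p}\|f\|_{W_{p,\beta}}.\label{samp}
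\end{align}
\end{lemma}
\begin{proof}
We use a dyadic decomposition, as in \cite{CGM}. Let $g(t)=H(t)-H(4t)$. The functions $g_\tau^\pm(t)=g(t)(\tau^2+|t|)^{\pm\beta/2}$, $0<\tau\le1$, form a bounded subset of $C_c^\infty(\RR)$, and
\[
g(\tau^2\Delta)(I+\Delta)^{\pm\beta/2}=\tau^{\mp\beta}g_\tau^\pm(\tau^2\Delta).
\]
By \eqref{K1} and \eqref{sums}, $\|g(\tau^2\Delta)Q\|_{W_{p,\beta}}\le C\tau^{-\beta}\|Q\|_p$. Summing over $\tau=2^{-j}\ge h/4$, $j\ge1$, and adding $H(\Delta)Q$ gives \eqref{bern}. Similarly, for $\tau\le h$,
\[
\|\nabla^ag(\tau^2\Delta)f\|_{\ell^p(Y)}\le C\tau^{\beta-a-q/p}\|f\|_{W_{p,\beta}} .
\]
Taking $Y$ to be a single point shows that $f-H(h^2\Delta)f=\sum_{j\ge1}g(4^{-j}h^2\Delta)f$ converges in $C^m(\XX)$. Summation gives \eqref{samp}.
\end{proof}

\section{An inequality for consecutive orders}\label{cons}

In this section we prove the inequality behind Theorem~\ref{upper}(a).

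\begin{theorem}\label{ing1}
Let $0\le\ell\le m$, $1\le w\le m+1$, and $E\subseteq[0,\ell]\cup(m-w,m]$. Let $X\subset\RR^q$ be finite and $\sigma$-separated, with $\sigma\ge c(\ell+(wm^{q-1})^{1/q})$. Then for all $s_x\in\PP_E$, the sum \eqref{Fdef} satisfies
\begin{equation}\label{ing}
\sum_{x\in X}\|s_x\|^2\le c^m\int_\BB|F(\xi)|^2d\xi .
\end{equation}
\end{theorem}

The main case is that of a single block of orders.

\begin{prop}\label{block}
The estimate \eqref{ing} holds if $E\subseteq(m-w,m]$ and $\sigma\ge c(wm^{q-1})^{1/q}$.
\end{prop}

Along each ray, we remove the nodes near a given node by an annihilating differential operator, as in Prony's method. Its coefficients are polynomials in the direction of the ray, and the separation condition keeps their degree at most $m$. The removal then costs only a factor $c^m$, which is outweighed by the decay of the contributions of distant nodes.

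\begin{proof}
Put $g_x(r,\theta)=r^{-(m-w+1)}s_x(r\theta)$. This is a polynomial in $(r,\theta)$ of degree $<w$ in $r$, and $|g_x|\le c^m\|s_x\|$ for complex $|r|\le3$, $|\theta|\le2$. The function $G=\sum_xg_xe_x=r^{-(m-w+1)}F(r\theta)$ satisfies
\begin{equation}\label{GF}
\langle G,G\rangle\le c^m\int_\BB|F|^2 .
\end{equation}

Let $A\ge1$ be a number to be chosen, $\nu=2w-1$, and
\[
\NN_x=\{y\in X:0<|y-x|\le Am\}.
\]
Assume that $\sigma^q\ge c_0A^qwm^{q-1}$, with $c_0\ge1$ large. Since $q\ge2$, Lemma~\ref{count} gives
\begin{equation}\label{few}
\nu|\NN_x|\le m,\qquad \nu\sum_{y\in\NN_x}\frac1{|y-x|}\le\frac14 .
\end{equation}
Below we use only \eqref{few} and $\sigma\ge1$, so the constants do not depend on $A$.

\emph{Step 1: annihilation.} The polynomial $B(u,v)=\sum_{j<w}\binom\nu ju^{\nu-j}v^j$ is divisible by $u^w$, is congruent to $(u+v)^\nu$ modulo $v^w$, and satisfies $|B(u,v)|\le(|u|+|v|)^\nu$. Define
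\begin{align*}
\Lambda_x(\theta,t)&=\prod_{y\in\NN_x}B\Bigl(\frac{\theta\cdot(y-x)-t}{|y-x|},\frac t{|y-x|}\Bigr),\\
\omega_x(\theta)&=\prod_{y\in\NN_x}\Bigl(\frac{\theta\cdot(y-x)}{|y-x|}\Bigr)^\nu .
\end{align*}
The polynomial $\Lambda_x$ has real coefficients and degree at most $m$. It is congruent to $\omega_x$ modulo $t^w$, and is divisible by $(t-\theta\cdot(y-x))^w$ for each $y\in\NN_x$. Since $\partial_r^wg_y=0$, the operator $\mathcal D_x=\Lambda_x(\theta,-i\partial_r)$ satisfies
\begin{equation}\label{kill}
\mathcal D_xg_x=\omega_xg_x,\qquad\mathcal D_x(g_ye_{y-x})=0\quad(y\in\NN_x).
\end{equation}
For complex $t$ and $|\theta|\le2$, \eqref{few} gives $|\omega_x(\theta)|\le2^m$ and
\[
|\Lambda_x(\theta,t)|\le\prod_{y\in\NN_x}\Bigl(2+\frac{2|t|}{|y-x|}\Bigr)^\nu\le2^me^{|t|/4}.
\]
By Cauchy's estimate on $|t|=4j$, the coefficient of $t^j$ in $\Lambda_x$ is at most $2^m(e/4)^j/j!$ in modulus.

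\emph{Step 2: test functions.} Let $k=m+q+1$ and
\[
T_x=\mathcal D_x(\psi^{m+k+1}\omega_xg_x).
\]
This polynomial is divisible by $\psi^{k+1}$. The coefficient bound in Step 1, and Cauchy's estimate in $r$ on discs of radius $1$, give
\begin{equation}\label{Tbd}
|T_x(r,\theta)|\le c^m\|s_x\|,\qquad|r|\le2,\ |\theta|\le2 .
\end{equation}
For real $\theta$, the operator $\mathcal D_x$ is formally self-adjoint, and integration by parts in $r$ produces no boundary terms. Hence \eqref{kill} implies
\[
\langle g_ye_y,T_xe_x\rangle=0\quad(y\in\NN_x),\qquad
\langle g_xe_x,T_xe_x\rangle=\iint\psi^{m+k+1}|\omega_xg_x|^2dr\,d\theta .
\]

On $\Sph$, the function $-\log|\omega_x|$ is nonnegative and has mean $c\nu|\NN_x|\le cm$. So $|\omega_x|\ge c^{-m}$ on at least half of the sphere. For $5/8\le r\le7/8$ we have $\psi^{m+k+1}\ge c^{-m}$ and $|g_x(r,\theta)|\ge|s_x(r\theta)|$. Lemma~\ref{remez}(a) now yields
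\begin{equation}\label{diag}
\langle g_xe_x,T_xe_x\rangle\ge c_1^{-m}\|s_x\|^2 .
\end{equation}

\emph{Step 3: distant nodes.} For real arguments, $\overline{T_x}$ agrees with a polynomial that also satisfies \eqref{Tbd}. If $|y-x|>Am$, Lemma~\ref{decay} applied to $g_y\overline{T_x}$ gives
\[
|\langle g_ye_y,T_xe_x\rangle|\le c^m\Bigl(\frac{ck}{|y-x|}\Bigr)^k\|s_x\|\|s_y\|\le\Bigl(\frac cA\Bigr)^m\frac{\|s_x\|\|s_y\|}{|y-x|^{q+1}}.
\]
Put $T=\sum_xT_xe_x$. By \eqref{diag} and Schur's test,
\[
|\langle G,T\rangle|\ge\bigl(c_1^{-m}-(c_2/A)^m\bigr)\sum_x\|s_x\|^2 .
\]
We take $A=\max(1,2c_1c_2)$, so that the factor on the right is at least $c_1^{-m}/2$. By \eqref{Tbd} and Lemma~\ref{decay}, with $q+1$ in place of $k$, we also have $\langle T,T\rangle\le c^m\sum_x\|s_x\|^2$. The Cauchy--Schwarz inequality and \eqref{GF} give \eqref{ing}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ing1}]
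If $w>m/4$ or $\ell>m/4$, then $\sigma\ge cm/4$, and Proposition~\ref{block} applies with $w=m+1$.

Otherwise, write $s_x=s_x'+s_x''$, where $s_x'$ has degree at most $\ell\le m/4$, and the monomials of $s_x''$ have degrees greater than $m-w\ge3m/4$. Put
\[
\alpha'=\Bigl(\sum_x\|s_x'\|^2\Bigr)^{1/2},\qquad\alpha''=\Bigl(\sum_x\|s_x''\|^2\Bigr)^{1/2},\qquad J=\|F\|_{L^2(\BB)}.
\]
We apply Proposition~\ref{block} to the polynomials $s_x''$. For $t\ge1$ with $\sigma/t\ge c(\ell+1)$, we also apply it to the polynomials $s_x'(\cdot/t)$ and the nodes $x/t$, with $(\ell+1,\ell+2)$ in place of $(m,w)$. The remaining parts of $F$ and $F(\cdot/t)$ are bounded by Lemma~\ref{remez}(b). Thus, for some $b=b(q)\ge1$,
\[
\alpha''\le b^m(J+\alpha'),\qquad t^{-m/4}\alpha'\le b^m\bigl(t^{q/2}J+t^{-3m/4}\alpha''\bigr).
\]
Take $t=4b^4$, which is allowed if the constant in the hypothesis is large. Then $\alpha'\le c^mJ+2^{-m}\alpha'$. Hence $\alpha'\le c^mJ$, and so $\alpha''\le c^mJ$.
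\end{proof}

\section{An inequality for arbitrary orders}\label{arb}

The next inequality is used for Theorems~\ref{upper}(b) and~\ref{grid}.

\begin{theorem}\label{ing2}
Let $E\subseteq\{0,\dots,m\}$, $D=|E|\ge1$, and let $V$ be a subspace of $\PP_E$ of dimension at most $R$. Let $X\subset\RR^q$ be finite and $\sigma$-separated, with $\sigma\ge c(RDm^{q-1})^{1/q}$. Then for all $s_x\in V$,
\[
\sum_{x\in X}\|s_x\|^2\le c(m)\int_\BB|F(\xi)|^2d\xi .
\]
\end{theorem}

We will choose a cylinder at random, pointing in the radial direction, with length about $1/D$ and radius about $1/m$. On it, the vector $(s_x(\xi))_x$ is nearly constant after normalization, and the exponentials behave like an orthonormal system on the relevant coefficient vectors.

\begin{proof}
Assume that $\s=(s_x)_{x\in X}\ne0$. The coefficients of this vector valued polynomial lie in a subspace $\mathcal V\subseteq\CC^X$ of dimension at most $R$. Let $\tau_x$ be the diagonal entries of the orthogonal projection onto $\mathcal V$. Then
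\begin{equation}\label{lev}
\sum_x\tau_x\le R,\qquad|b_x|^2\le\tau_x|b|^2\quad(b\in\mathcal V).
\end{equation}
Write $\mathcal E_b(\xi)=\sum_xb_xe^{ix\cdot\xi}$.

Let $0<\delta\le1/8$ be a number depending only on $q$, to be fixed below. Choose $\theta\in\Sph$ and $r_0\in[1/4,1/2]$ uniformly and independently, and put $I=[r_0,r_0+\delta/D]$. Write $\xi=r\theta+v$ with $v\perp\theta$, and let
\[
\varphi(\xi)=Dm^{q-1}\delta^{-q}\,\varphi_1(D(r-r_0)/\delta)\,\varphi_2(mv/\delta).
\]
Here $\varphi_1$ is a fixed smooth probability density supported in $[0,1]$, and $\varphi_2$ is a fixed smooth radial probability density supported in the unit ball of $\RR^{q-1}$. So $\varphi$ is a probability density supported in the cylinder $r\in I$, $|v|\le\delta/m$, which lies in $\BB$.

\emph{Step 1: the exponentials.} Since $D\le2m$,
\[
|\hat\varphi(z)|\le c(1+\delta|z\cdot\theta|/D)^{-2}(1+\delta|z|/m)^{-q}.
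\]
The mean of $(1+\delta|z\cdot\theta|/D)^{-2}$ over $\theta$ is at most $cD/(\delta|z|)$. By Lemma~\ref{count} and \eqref{lev}, the expectation of $\sum_x\tau_x\sum_{y\ne x}|\hat\varphi(x-y)|$ is therefore at most
\[
\frac{cRD}{\delta\sigma^q}\int_0^\infty\frac{t^{q-2}\,dt}{(1+\delta t/m)^q}\le\frac{cRDm^{q-1}}{(\delta\sigma)^q}.
\]
Once $\delta$ is fixed, the hypothesis on $\sigma$ makes this at most $1/8$. With probability at least $3/4$ the sum is then at most $1/2$. In that case, \eqref{lev} and $2|b_xb_y|\le|b_x|^2+|b_y|^2$ give
\begin{equation}\label{iso}
\tfrac12|b|^2\le\|\mathcal E_b\|^2_{L^2(\varphi)}\le\tfrac32|b|^2\qquad\text{for all }b\in\mathcal V .
\end{equation}

\emph{Step 2: the polynomials.} For $r>0$, let $S(r)$ be the polynomial $\zeta\mapsto\s(r(\theta+\zeta/m))$. We view it as a nonzero vector with the coefficient norm, and write
\[
U(r)=\frac{S(r)}{\|S(r)\|}=\sum_\alpha U_\alpha(r)\zeta^\alpha,\qquad U_\alpha(r)\in\mathcal V .
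\]
The point $r_0\theta$ has a bounded probability density, and $\|S(r_0)\|\le\|\s(r_0\theta+\cdot/m)\|$. By Lemma~\ref{doubling}, with probability at least $3/4$,
\begin{equation}\label{U0}
|U_0(r_0)|\ge c_1,
\end{equation}
where $c_1$ does not depend on $\delta$. For each $\theta$, the curve $S$ has the form in Lemma~\ref{length}. Hence the expectation of $\int_I\|U'(r)\|dr$ is at most $4\pi\delta$, and with probability at least $3/4$,
\begin{equation}\label{Uvar}
\int_I\|U'(r)\|\,dr\le16\pi\delta .
\end{equation}
Fix $\theta$ and $r_0$ for which \eqref{iso}, \eqref{U0}, and \eqref{Uvar} all hold.

\emph{Step 3: comparison.} On the cylinder, $\xi=r(\theta+\zeta/m)$ with $\zeta=mv/r$ and $|\zeta|\le4\delta$. Therefore
\[
\frac{F(\xi)}{\|S(r)\|}-\mathcal E_{U_0(r_0)}(\xi)=\sum_{\alpha\ne0}\zeta^\alpha\mathcal E_{U_\alpha(r_0)}(\xi)+\int_I\mathbf 1_{\{t\le r\}}\sum_\alpha\zeta^\alpha\mathcal E_{U_\alpha'(t)}(\xi)\,dt .
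\]
By Minkowski's inequality and \eqref{iso}, the $L^2(\varphi)$ norm of the right side is at most
\[
2\sum_{\alpha\ne0}(4\delta)^{|\alpha|}|U_\alpha(r_0)|+2\int_I\sum_\alpha(4\delta)^{|\alpha|}|U_\alpha'(t)|\,dt\le c_2\delta .
\]
The last step uses the Cauchy--Schwarz inequality in $\alpha$, together with $\|U(r_0)\|=1$ and \eqref{Uvar}. The constant $c_2$ does not depend on $\delta$. Take $\delta=\min(1/8,c_1/(4c_2))$. Then \eqref{iso} and \eqref{U0} show that $F/\|S(r)\|$ has $L^2(\varphi)$ norm at least $c_1/4$.

For $1/4\le r\le1$, inverting the affine substitution that defines $S(r)$ gives $\|\s\|\le c(m)\|S(r)\|$. Since $\varphi\le c(m)$, the theorem follows.
\end{proof}

\section{Proofs of the main results}\label{proofs}

\begin{proof}[Proof of Theorem~\ref{lower}]
Let $E=\{m-R+1,\dots,m\}$. At least half of its elements are at least $m/2$, so
\[
\dim\PP_E=\sum_{j\in E}\binom{j+q-1}{q-1}\ge\frac{Rm^{q-1}}{2^q(q-1)!}.
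\]
Choose $B=c(Rm^{q-1})^{1/q}$ with $(3B)^q<\dim\PP_E$. There are at most $(3B)^q$ nonzero integer points of length at most $B$. Hence some nonzero real $s\in\PP_E$ vanishes at all of them. Also $s(0)=0$, since $0\notin E$.

Write $s=\sum_{j\in E}s_j$ with $s_j$ homogeneous of degree $j$. As the operator of order $j$, take $s_j(\partial)$ if $s_j\ne0$, and $\partial_1^j$ otherwise. The functional
\[
\Gamma_n(f)=n^{-q}\sum_{y\in Y_n}\sum_{j\in E}(in)^{-j}s_j(\partial)f(y)
\]
is determined by the data on $Y_n$. Its value at $e^{i\mathbf k\cdot x}$ is $s(\mathbf k/n)$ if $\mathbf k\in n\ZZ^q$, and $0$ otherwise. Thus $\Gamma_n$ vanishes on $\Pi_N$ for $N\le Bn=2\pi B/\eta_n$.

Since $s$ does not vanish on all of $\ZZ^q$, the kernel of each $\Gamma_n$ is a proper closed subspace of $C^\infty(\TT^q)$. By Baire's theorem, some $f$ has $\Gamma_n(f)\ne0$ for every $n$. This $f$ has the required property.
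\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Let $\sigma=\kappa/2$, with $c^*$ so large that $\sigma\ge1$ and that Theorem~\ref{ing1} applies in case (a), and Theorem~\ref{ing2} in case (b). Put $h=\eta/\sigma$, so that $N\ge2/h$. Define the data map and a Gram matrix by
\[
\MM f=\bigl(h^{m_k}L_kf(y)\bigr)_{k,y},\qquad\mathbf G=h^q\sum_jH(h^2\lambda_j^2)(\MM\phi_j)(\MM\phi_j)^* .
\]
By \eqref{K1} and Assumption 1,
\begin{equation}\label{Gdecay}
|\mathbf G_{(k,y),(l,y')}|\le C(1+\rho(y,y')/h)^{-2q-4}.
\end{equation}
We invert $\mathbf G$ by a compactness argument in the manner of Beurling, followed by an estimate for the inverse of the kind proved by Jaffard \cite{Jaffard}; compare \cite{GRS}.

\emph{Step 1: a local bound.} We claim that there is $\gamma>0$ with the following property. For each $K\ge1$, if $h$ is small enough in terms of $K$, and the vector $a$ is supported on the nodes within distance $2Kh$ of a point $z$, then $a^*\mathbf Ga\ge2\gamma|a|^2$.

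Consider any sequence of such configurations with $K$ fixed, $h\to0$, and $|a|=1$. Write the nodes concerned as $y=\exp_z(hu_y)$. Along a subsequence, their number is constant, and $z$, its frame, $a$, and the points $u_y$ converge. We use the same letters for the limits. The limiting points $u_y$ are $\sigma$-separated.

In the variable $u$, the lower order terms of $h^{m_k}L_k$ are $O(h)$. Along a further subsequence, the functionals $f\mapsto h^{m_k}L_kf(y)$ therefore converge to the evaluations at $u_y$ of homogeneous operators $\tilde s_{k,y}(-i\partial_u)$. Each $\tilde s_{k,y}$ is a limit of principal symbols, up to an orthogonal change of variables independent of $k$. These polynomials satisfy Assumption 2 with a constant independent of $K$. In case (b), they do not depend on $y$.

Put $s_y=\sum_k\bar a_{k,y}\tilde s_{k,y}\in\PP_E$. In case (b), these lie in one space of dimension $R$. By \eqref{K2},
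\[
a^*\mathbf Ga\to(2\pi)^{-q}\int H(|\xi|^2)\Bigl|\sum_ys_y(\xi)e^{iu_y\cdot\xi}\Bigr|^2d\xi .
\]
By Theorem~\ref{ing1} or~\ref{ing2}, the limit is at least a constant $3\gamma>0$ independent of $K$ and of the sequence. This proves the claim.

\emph{Step 2: a global bound.} Using a maximal $Kh$-separated set, choose real functions $\chi_i$ on $\XX$ with $\sum_i\chi_i^2=1$, with Lipschitz constants at most $C/(Kh)$, and supported in balls of radius $2Kh$ with bounded overlap. Then
\[
1-\sum_i\chi_i(y)\chi_i(y')=\tfrac12\sum_i(\chi_i(y)-\chi_i(y'))^2\le C\frac{\rho(y,y')^2}{K^2h^2}.
\]
By \eqref{Gdecay}, \eqref{sums}, and Step 1, every $a$ satisfies
\[
a^*\mathbf Ga\ge\sum_i(\chi_ia)^*\mathbf G(\chi_ia)-CK^{-2}|a|^2\ge(2\gamma-CK^{-2})|a|^2 .
\]
Fix $K$ large, and then $\eta_0$ small. We obtain $\mathbf G\ge\gamma I$ for $\eta\le\eta_0$.

\emph{Step 3: the inverse.} For $y_0\in Y$ and $0<\epsilon\le1$, let $\mathbf W$ be the diagonal matrix with entries $W(y)=(1+\epsilon\rho(y,y_0)/h)^{q+1}$. We have
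\[
|W(y)/W(y')-1|\le\epsilon(1+\rho(y,y')/h)^{q+1}.
\]
Hence $\mathbf W\mathbf G\mathbf W^{-1}-\mathbf G$ has $\ell^2$ operator norm at most $C\epsilon$. Fix $\epsilon$ so that this is at most $\gamma/2$. Then $\mathbf W\mathbf G^{-1}\mathbf W^{-1}$ has norm at most $2/\gamma$, and so
\[
|(\mathbf G^{-1})_{(k,y),(l,y_0)}|\le C(1+\rho(y,y_0)/h)^{-q-1}.
\]
By \eqref{sums}, $\mathbf G^{-1}$ has norm at most $C$ on $\ell^p$ for $1\le p\le\infty$.

\emph{Step 4: the interpolant.} For a data vector $d$, put
\[
Q_d=h^q\sum_jH(h^2\lambda_j^2)\bigl((\MM\phi_j)^*\mathbf G^{-1}d\bigr)\phi_j\in\Pi_{2/h}.
\]
Then $\MM Q_d=d$, which proves the first assertion. By \eqref{K1}, \eqref{sums}, and Step 3, $\|Q_d\|_p\le Ch^{q/p}\|d\|_{\ell^p}$.

For $f\in W_{p,\beta}$, let $f_0=H(h^2\Delta)f$, $d=\MM(f-f_0)$, and $\mathcal If=f_0+Q_d$. Then $\mathcal If\in\Pi_N$ has the same data as $f$. By \eqref{samp}, $\|d\|_{\ell^p}\le Ch^{\beta-q/p}\|f\|_{W_{p,\beta}}$. The operators $H(h^2\Delta)$ are uniformly bounded on $L^p$ and commute with $\Delta$. Together with \eqref{bern}, this gives
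\[
\|\mathcal If\|_{W_{p,\beta}}\le C\|f\|_{W_{p,\beta}} .
\]
Finally, let $T\in\Pi_N$ attain the infimum in \eqref{nearbest}. Then $P=T+\mathcal I(f-T)$ satisfies \eqref{interp} and \eqref{nearbest}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{grid}]
Suppose that some data cannot be interpolated. Then there are $s_y\in\PP_E$, $y\in Y_n$, not all zero, with $\sum_ys_y(\mathbf k)e^{i\mathbf k\cdot y}=0$ for all integer points with $|\mathbf k|<N$. The discrete Fourier transform is invertible, so $s=\sum_ye^{i\mathbf k_0\cdot y}s_y$ is nonzero for some $\mathbf k_0\in\ZZ^q$. This polynomial vanishes at all points of $\mathbf k_0+n\ZZ^q$ of length $<N$.

For $\mathbf j\in\{1,\dots,J\}^q$, take the node $x=(\pi N/n)\mathbf j$ and the coefficient
\[
J^{-q/2}e^{-2\pi i\mathbf k_0\cdot\mathbf j/n}\,s(N\xi/2).
\]
The nodes are $(N\eta_n/2)$-separated. The coefficients span a one dimensional subspace of $\PP_E$, and the sum of their squared norms is positive and independent of $J$. If $c^*$ is large, Theorem~\ref{ing2} with $R=1$ bounds $\int_\BB|F|^2$ from below, uniformly in $J$.

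On the other hand, with $u=N\xi/2$,
\[
|F(\xi)|^2=|s(u)|^2\,J^{-q}\Bigl|\sum_{\mathbf j}e^{2\pi i\mathbf j\cdot(u-\mathbf k_0)/n}\Bigr|^2 .
\]
The factor multiplying $|s(u)|^2$ is a product of Fej\'er kernels. Its integral over a period is independent of $J$, and its mass concentrates at $\mathbf k_0+n\ZZ^q$ as $J\to\infty$. Since $s$ vanishes at all such points with $|u|\le N/2$, we get $\int_\BB|F|^2\to0$, a contradiction.
\end{proof}

\section{Conclusions}

In dimension $q\ge2$, the degree in the interpolation theorem of \cite{CGM} cannot be bounded in terms of the separation and the number of operators alone. Under the assumptions of Section~\ref{ass}, for a fixed number of operators of order at most $m$ and small $\eta$, the worst case degree has order $m^{1-1/q}/\eta$. For $R\le m$ operators it has order $(Rm^{q-1})^{1/q}/\eta$ in two cases: consecutive orders at scattered nodes, and homogeneous constant coefficient operators of arbitrary orders on uniform grids.

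Two questions are not settled here. For arbitrary orders at scattered nodes, our bounds place the power of $R$ between $1/q$ and $2/q$. Also, we have not estimated how $\eta_0$ and the constant in \eqref{nearbest} depend on the operators.

\end{document}
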